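# A Short Proof of Convergence for Weighted Barrier Paths in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a linear programming problem and its dual both have strictly feasible solutions. Megiddo showed that the weighted logarithmic barrier function then defines a continuous path that converges to an optimal solution. We derive uniqueness, continuity, and convergence together from one elementary inequality, which holds because the chords of the path have only finitely many sign patterns. Strict complementarity of the limit follows from the same inequality.

## §1. Introduction

Path-following methods for linear programming rest on a theorem of Megiddo [6, Proposition 8.2]. If the optimality conditions of the logarithmic barrier problem can be solved for one positive value of the parameter, then they can be solved for every positive value. The solutions form a continuous path, and the path converges to an optimal solution as the parameter tends to zero. The same holds with arbitrary positive weights in the barrier. Related results were obtained earlier by McLinden [5], and the weighted paths were studied further by Adler and Monteiro [1].

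The delicate part is convergence of the points when the optimal solution is not unique. The usual proofs establish it by finding out what the limit must be. The simplest self-contained treatment we know is that of Güler, Roos, Terlaky, and Vial [4]; see also [9, Theorem I.30]. In this approach one proves existence and uniqueness, bounds the path, and extracts an accumulation point. One then shows that this point is strictly complementary, deduces that it is an analytic center of the optimal set, and appeals to the uniqueness of that center. Continuity needs a separate argument, usually the implicit function theorem. Another route uses the fact that a bounded semialgebraic path has a limit (see, for example, [7]), which leaves the work to real algebraic geometry.

We keep the standard existence argument and replace all the remaining steps by one. For any two points of the path, there is a linear form that is proportional to the duality gap and has the same sign pattern as the chord between them. There are finitely many sign patterns, so finitely many forms serve all the chords. Hence the length of a chord is at most a constant times the change in the gap. This gives uniqueness, continuity, and convergence at once. No accumulation point, Jacobian, or description of the optimal set is used.

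Both the inequality and the device have precedents. Güler [3] proved that the derivatives of a weighted path are bounded, so its Lipschitz continuity is known. Sign patterns were used by Stewart [10] and O'Leary [8] to bound scaled projections independently of the scaling; such bounds are also due to Dikin (see [13]) and Todd [11]. Tseng and Luo [12] proved convergence of the affine-scaling iterates by bounding each step by a multiple of the change in the objective. Our inequality is a version of these bounds for chords, and we prove it directly. What we believe to be new is its use as the whole proof of uniqueness, continuity, and convergence of the path.

Section 2 contains the complete proof of the main theorem. The other two sections recover the accompanying results of [6]. In Section 3 we treat the duality of the barrier problems, and in Section 4 we describe the limit point.

## §2. On the Chords of the Paths

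Consider the problem in standard form and its dual,

$$
\text{(P)}\qquad \text{Maximize } c^Tx \quad\text{subject to } Ax=b,\ \ x\ge 0,
$$

$$
\text{(D)}\qquad \text{Minimize } b^Ty \quad\text{subject to } A^Ty-v=c,\ \ v\ge 0,
$$

where $A\in R^{m\times n}$. We make no assumption of full rank, boundedness, or nondegeneracy. Inequalities and quotients of vectors are taken componentwise.

Call $z=(x,v)\in R^{2n}$ a *pair* if $Ax=b$ and $v=A^Ty-c$ for some $y$. The pairs form an affine subspace. The *gap* of a pair is

$$
\gamma(z)=x^Tv=b^Ty-c^Tx .
$$

Nonnegative pairs have nonnegative gaps, so a nonnegative pair with zero gap is optimal for both (P) and (D). For any two pairs $z$ and $z'$, the vector $x-x'$ lies in the null space of $A$ and $v-v'$ lies in the row space. These vectors are therefore orthogonal, that is,

$$
v^Tx'+x^Tv'=\gamma(z)+\gamma(z'). \tag{1}
$$

Let $w\in R^n$ be a vector of positive weights. Put $W=\sum_j w_j$ and $\omega=(w,w)\in R^{2n}$. For $\mu>0$, the path is defined by the system

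$$
(\mathrm O_\mu)\qquad z=(x,v)\text{ is a positive pair},\qquad x_jv_j=\mu w_j\quad(j=1,\dots,n).
$$

Eliminating $v$ gives the system of [6], namely $\mu w/x-A^Ty=-c$, $Ax=b$, $x>0$.

A solution $z$ of $(\mathrm O_\mu)$ has $\gamma(z)=W\mu$ and $\omega/z=(v,x)/\mu$. Dividing (1) by $\mu$, we get

$$
(\omega/z)^T\zeta=W+\gamma(\zeta)/\mu\qquad\text{for every pair }\zeta. \tag{2}
$$

This identity and the following existence argument are standard (compare [4, 9]).

**Proposition 1.** *If a positive pair exists, then $(\mathrm O_\mu)$ has a solution for every $w>0$ and $\mu>0$.*

*Proof.* Let $(x^0,v^0)$ be a positive pair, and consider

$$
h(x)=\sum_j\bigl(v^0_jx_j-\mu w_j\ln x_j\bigr)
$$

on the nonempty set $\{x>0: Ax=b\}$. Each summand is continuous and tends to $+\infty$ as $x_j$ tends to $0$ or to $\infty$. Hence the sublevel sets are compact, and $h$ has a minimizer $x$. At this point the gradient $v^0-\mu w/x$ is orthogonal to the null space of $A$, so it lies in the row space. Thus $(x,\mu w/x)$ is a pair, and it solves $(\mathrm O_\mu)$. ∎

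We now come to the inequality for chords. The *sign pattern* of a vector is the list of the signs ($+$, $-$, or $0$) of its components.

**Proposition 2.** *There is a constant $K$, depending only on $A$, $b$, and $c$, such that whenever $z$ solves $(\mathrm O_\mu)$ and $z'$ solves $(\mathrm O_{\mu'})$ with the same weights,*

$$
\|z'-z\|_1\le KW\,|\mu'-\mu|. \tag{3}
$$

*Proof.* Call $a\in R^{2n}$ a *gauge* if there is a number $\lambda$ such that $a^T\zeta=\lambda\gamma(\zeta)$ for all pairs $\zeta$. For each sign pattern that occurs among the gauges, choose one gauge with that pattern, scaled so that its nonzero components have absolute value at least 1, and fix its $\lambda$. Let $K$ be the largest of these finitely many numbers $|\lambda|$.

By (2), the vector $\omega/z-\omega/z'$ is a gauge. Its $i$th component is $\omega_i(z'_i-z_i)/(z_iz'_i)$, so it has the sign pattern of $z'-z$. The gauge $a$ chosen for this pattern therefore satisfies

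$$
\|z'-z\|_1\le a^T(z'-z)=\lambda\bigl(\gamma(z')-\gamma(z)\bigr)\le KW|\mu'-\mu|. \qquad ∎
$$

The main theorem follows.

**Theorem 1.** *Suppose a positive pair exists, as is the case if $(\mathrm O_\mu)$ is solvable for one value of $\mu$. Fix any weights $w>0$. Then $(\mathrm O_\mu)$ has exactly one solution $z(\mu)=(x(\mu),v(\mu))$ for every $\mu>0$. The path $z(\mu)$ is continuous, and as $\mu$ tends to zero it converges to a pair $z(0)$ that is optimal for* (P) *and* (D). *Moreover,*

$$
\|z(\mu')-z(\mu)\|_1\le KW|\mu'-\mu|\qquad(\mu,\mu'\ge0). \tag{4}
$$

*Proof.* A solution exists by Proposition 1, and it is unique by (3) with $\mu'=\mu$. By (3) again, the path is Lipschitz continuous. Cauchy's criterion gives a limit $z(0)$, and (3) extends to (4). The limit is a nonnegative pair with gap $\lim_{\mu\to0} W\mu=0$, so it is optimal. ∎

The conclusions carry over to $y$. If $A$ has rank $m$, then $y(\mu)=(AA^T)^{-1}A(v(\mu)+c)$ is an affine function of $v(\mu)$. Otherwise $y$ is not unique, but the solution of $A^Ty=v(\mu)+c$ of least Euclidean norm is again an affine function of $v(\mu)$.

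## §3. Duality

We next identify the points of the path with the optimal solutions of the barrier problems

$$
(\mathrm P_\mu)\qquad \text{Maximize } f=c^Tx+\mu\sum_jw_j\ln x_j\quad\text{subject to } Ax=b,\ \ x>0,
$$

$$
(\mathrm D_\mu)\qquad \text{Minimize } g=b^Ty-\mu\sum_jw_j\ln v_j\quad\text{subject to } A^Ty-v=c,\ \ v>0 .
$$

The following is the weighted form of [6, Theorem 8.1]. The proof uses the familiar primal-dual barrier function $g-f$, as in [4].

**Theorem 2.** *Let $w>0$ and $\mu>0$.*

(i) *If one of $(\mathrm P_\mu)$ and $(\mathrm D_\mu)$ is unbounded, then the other is infeasible.*

(ii) *Each of the two problems has an optimal solution if and only if a positive pair exists. In that case the optimal $x$ and $v$ are unique and equal $x(\mu)$ and $v(\mu)$.*

(iii) *At optimal solutions, $b^Ty-c^Tx=W\mu$ and $g-f=\sum_j\mu w_j(1-\ln(\mu w_j))$.*

*Proof.* For $\alpha>0$, the function $t-\alpha\ln t$ has its only minimum at $t=\alpha$. Hence any feasible solutions of the two problems satisfy

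$$
g-f=\sum_j\bigl(x_jv_j-\mu w_j\ln(x_jv_j)\bigr)\ \ge\ \sum_j\mu w_j\bigl(1-\ln(\mu w_j)\bigr),
$$

with equality exactly when $(x,v)$ solves $(\mathrm O_\mu)$. This proves (i).

If a positive pair exists, then $z(\mu)$ attains equality, so $x(\mu)$ and $v(\mu)$ are optimal. Any optimal $x$ and $v$ then attain equality as well, so $(x,v)=z(\mu)$, and the formulas in (iii) hold.

Conversely, if $x$ is optimal for $(\mathrm P_\mu)$, then the gradient $c+\mu w/x$ lies in the row space of $A$, so $(x,\mu w/x)$ is a positive pair. If $(y,v)$ is optimal for $(\mathrm D_\mu)$, then substituting $v=A^Ty-c$ and differentiating in $y$ gives $A(\mu w/v)=b$, so $(\mu w/v,v)$ is a positive pair. ∎

The symmetric form of the problem, with constraints $Ax\le b$ and $x\ge0$, is the special case with matrix $(A\ \ I)$ and objective vector $(c,0)$. Its primal variables are $(x,u)$, where $u=b-Ax$, and its dual slacks are $(v,y)$. All our results therefore apply to it. With unit weights, the two gaps in (iii) are $(m+n)\mu$ and $(m+n)\mu(1-\ln\mu)$. The latter agrees with the proof of [6, Theorem 8.1]; the factor $1+\ln\mu$ in the statement there is a misprint.

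We have not needed [6, Proposition 8.1], which says that a feasible $(\mathrm P_\mu)$ is either unbounded for all $\mu$ or uniquely solvable for all $\mu$. It can be recovered by the usual recession argument. By (ii), it suffices to show that a feasible $(\mathrm P_\mu)$ with no optimal solution is unbounded. Let $x^0$ be feasible. The feasible points with $f\ge f(x^0)$ form an unbounded set, since otherwise this set would be compact and would contain a maximizer. Take points $x^k$ in it with $\|x^k\|_1\to\infty$ and $x^k/\|x^k\|_1\to d$. Then $d\ge0$, $d\ne0$, and $Ad=0$. Also $c^Td\ge0$, because $c^Tx^k\ge f(x^0)-\mu W\ln\|x^k\|_1$. Hence $f(x^0+td)\to\infty$ as $t\to\infty$.

## §4. Behavior at the Optimal Set

Now that the limit is known to exist, we can describe it. Part (i) below is [6, Proposition 8.3], and it exhibits a strictly complementary solution in the sense of Goldman and Tucker [2]. Here it is immediate from (4). Part (ii) is the characterization of the limit given in [6, Section 2]. For it we use the standard computation (compare [9]).

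**Proposition 3.** *Suppose a positive pair exists, and fix $w>0$. Let $\bar z=(\bar x,\bar v)=z(0)$ and $B=\{j:\bar x_j>0\}$.*

(i) *For every $j$, exactly one of $\bar x_j$ and $\bar v_j$ is positive.*

(ii) *Every optimal $x$ of* (P) *vanishes outside $B$, and every optimal $v$ of* (D) *vanishes on $B$. With the convention $\ln0=-\infty$, the point $\bar x$ is the unique maximizer of $\sum_{j\in B}w_j\ln x_j$ over the optimal $x$, and $\bar v$ is the unique maximizer of $\sum_{j\notin B}w_j\ln v_j$ over the optimal $v$.*

*Proof.* (i) We have $\bar x_j\bar v_j=0$. If both factors were zero, then (4) would give

$$
\mu w_j=x_j(\mu)v_j(\mu)\le(KW\mu)^2,
$$

which is false for small $\mu$.

(ii) Let $S=\{i:\bar z_i>0\}$, so that $\sum_{i\in S}\omega_i=W$ by (i). Let $\zeta$ be any nonnegative pair with zero gap. By (2),

$$
\sum_i\omega_i\zeta_i/z_i(\mu)=W .
$$

The terms are nonnegative, so $\omega_i\zeta_i\le Wz_i(\mu)$ for every $i$. Letting $\mu$ tend to zero shows first that $\zeta$ vanishes outside $S$, and then that $\sum_{i\in S}\omega_i\zeta_i/\bar z_i=W$. Since $\ln t\le t-1$, with equality only at $t=1$,

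$$
\sum_{i\in S}\omega_i\ln(\zeta_i/\bar z_i)\le\sum_{i\in S}\omega_i(\zeta_i/\bar z_i-1)=0,
$$

with equality only for $\zeta=\bar z$. Now take $\zeta=(x,\bar v)$ with $x$ optimal, and $\zeta=(\bar x,v)$ with $v$ optimal. ∎
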